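# MIMIC: One algorithm that matches the best of many in linear contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with unknown arm biases and contexts drawn from a known concentrated distribution, such as any log-concave law. Given $M$ arbitrary algorithms, we construct one algorithm whose regret on every instance is at most $1+\epsilon$ times the regret that the best of them would have incurred running alone, plus $\widetilde O(\sqrt{n\log M})$. Nothing is assumed about the $M$ algorithms, and the dimension may exceed the horizon $n$. When the rewards do not depend on the contexts, the same algorithm has logarithmic regret. It follows that one algorithm attains the minimax regret of any $M$ model classes, nested or not, up to the same factor and remainder. One algorithm also matches every algorithm that knows the instance up to a rotation or, with a larger remainder, up to a permutation of the features. We show that the remainder $\sqrt{n\log M}$ is necessary and that the concentration assumption cannot be dropped. The algorithm is not computationally efficient.

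## 1 Introduction

In a contextual bandit, a learner sees side information about $K$ arms, plays one, and observes the reward of that arm only. Before the first round, someone must decide which features to keep, whether to assume sparsity, and how strongly to regularize. The right decision depends on the instance and on the amount of data [LCLS10].

Consider rewards of the form
$$g_{i,t}=\mu_i+\langle\theta,\alpha_{i,t}\rangle+\eta_{i,t},\tag{1}$$
where $\mu_i$ is the bias of arm $i$, $\alpha_{i,t}\in\mathbb R^d$ is its context, and $\eta_{i,t}$ is noise. For diverse contexts, Chatterji, Muthukumar and Bartlett [CMB20] proposed the algorithm OSOM, with logarithmic regret if $\theta=0$ and regret of order $\sqrt{(d+K)n}$ otherwise. They presented it as a step towards choosing the policy class from data, and asked about more general models and about overall reward.

Matching a worst-case rate says little about overall reward. When $d$ is comparable to $n$, the rate $\sqrt{dn}$ is vacuous, and a constant factor in the regret can consume the whole benefit of the contexts. One would like the reward that the best design would have collected had it been deployed alone. That reward is counterfactual, because each design would have gathered its own data. We therefore ask:

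*Can one algorithm match, on every instance and with leading constant close to one, the standalone regret of each member of an arbitrary collection of algorithms?*

### 1.1 Our contributions

The answer is yes if the context distribution satisfies concentration of measure and has bounded one-dimensional densities. Our algorithm, MIMIC, has regret at most
$$(1+\epsilon)\sum_{t=1}^n\min_{k\le M}\big(\text{expected regret in round $t$ of algorithm $k$ run alone}\big)+\widetilde O\big(\sqrt{n\log M}\big).$$
The minimum is inside the sum, so the benchmark may move from simple models to complex ones as data accumulate. The competitors may even explore free of charge. MIMIC also has logarithmic regret when $\theta=0$.

The proof starts from the observation that a context selected out of $K$ can be coupled with an unselected one at logarithmic distance, although both typically have norm about $\sqrt d$. A small batch of data suffices to correct the rewards for this displacement. Hence the data of any algorithm can be converted into data for any other, at a loss of only an $O(\epsilon)$ fraction of the samples. The conversion is inexact and may succeed with only a small probability. We amplify that probability by randomly overwriting part of the data, and then select among the results.

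### 1.2 Related work

Agarwal et al. [ALNS17] study the problem of competing with base algorithms run on their own. They show that it is impossible in general, and their Corral algorithm requires stable base algorithms. Pacchiano, Dann and Gentile [PDG24] need neither stability nor candidate regret bounds. If the best base algorithm has regret at most $R\sqrt t$, their regret is of order $RM\sqrt n+R^2\sqrt{Mn}$. Without assumptions on the contexts, the square is unavoidable [MZ21]. These methods apply far more widely than ours. We use the structure of (1), and we run the competitors on synthetic histories.

For linear models, adaptation to nested classes, sparsity or a feature map is studied in [CMB20, FKL19, GSR21, OIZ21, MK22, KEKP23]. These works match or approach worst-case rates for particular families of classes. They do not compare with the actual regret of another algorithm.

The idea of simulating one bandit algorithm from the data of another comes from Raghavan et al. [RSVW23]. They compare the Bayesian regret of a batched greedy algorithm with that of any other algorithm. Their simulation loses a factor that is, in their normalization, at least the dimension. Singhvi, Zou and Bhattacharjee [SZB26] compute first-order Bayes regret in a high-dimensional Gaussian model, where no candidate context is more informative than another. Limits on the value of adaptive measurements also appear in [ACD13].

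Our coupling uses Strassen's theorem [Str65] and the connection between concentration and transport [Mar96]. The amplification uses the reverse hypercontractive inequality of [MOS13], following its use for strong converses in [LvHV20]. Our estimates are medians of means [LM19]. Oracles that know the instance up to a symmetry go back to Robbins [Rob51]; see also [OS15].

## 2 Problem statement

**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean norm and $c,C,C_0,C_1$ for positive absolute constants. Throughout, $n\ge K\ge2$, $\epsilon\in(0,1/100]$, and $\rho\ge1$ is the constant introduced below. Both $X\lesssim Y$ and $X=\widetilde O(Y)$ mean
$$X\le C(K\rho\,\epsilon^{-1}\log n)^C\,Y.$$
The hidden factor involves neither $d$ nor $M$.

### 2.1 Setup

An *instance* is a pair $I=(\mu,\theta)$ with $\|\mu\|_\infty\le\rho$ and $\|\theta\|\le\rho$. In round $t$ the learner sees $\alpha_t=(\alpha_{1,t},\dots,\alpha_{K,t})$, plays $A_t$, and receives $g_{A_t,t}$ from (1). The noise is i.i.d. $N(0,1)$. Other known variances are covered by rescaling.

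**Simple model.** Here $\theta=0$, and the gaps are $\Delta_i=\max_j\mu_j-\mu_i$.

**Complex model.** Here $\theta$ is arbitrary.

In both models the contexts are i.i.d. across arms and rounds, with a known centered law $P$. For $x\sim P$ we assume:

- **(C)** $\mathbb P(|f(x)-\mathbb Ef(x)|\ge z)\le2e^{-z/\rho}$ for every 1-Lipschitz $f$ and every $z\ge0$.
- **(D)** For every unit vector $v$, the variable $\langle v,x\rangle$ has density at most $\rho$.

These hold with $\rho=O(1)$ for the standard Gaussian and for the uniform law on the sphere of radius $\sqrt d$, $d\ge3$. The latter is, up to scale, the law in the experiments of [CMB20]. They hold with $\rho=O(\sqrt{\log(ed)})$ for every isotropic log-concave law [Kla23, GM83, LV07]. Whitening removes a general covariance, so no condition number appears. The discrete hypercube is not covered.

**Rules.** A *rule* $\pi$ is a randomized map from $\alpha\sim P^K$ to an arm $A$. Put
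$$p_i(\pi)=\mathbb P(A=i),\qquad h(\pi)=\mathbb E\,\alpha_A,\qquad V_I(\pi)=\langle\mu,p(\pi)\rangle+\langle\theta,h(\pi)\rangle.$$
Let $V_I^*=\max_\pi V_I(\pi)$ and $r_I(\pi)=V_I^*-V_I(\pi)$.

**Competitors.** A *competitor* $\mathcal A$ maps the history before round $t$ to two rules. The *sampling rule* chooses $A_t$, and the competitor is charged for the *scored rule* $\hat\pi_t$. When it runs alone on $I$, set
$$r_t(\mathcal A;I)=\mathbb E\,r_I(\hat\pi_t),\qquad R_n(\mathcal A;I)=\sum_{t=1}^nr_t(\mathcal A;I).$$
A *bandit algorithm* is a competitor whose two rules coincide, and then $R_n$ is the usual expected pseudo-regret. Internal randomness is absorbed by using the conditional law of the arm given the observations. Supervised and active learners are also competitors.

## 3 Construction of couplings and confidence bounds

Set
$$\delta=n^{-4},\qquad L=\lceil8\log(1/\delta)\rceil,\qquad B=2\rho\log(2K/\delta),\qquad\nu=C_0K^3B^6.$$
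For unit $v$, condition (C) gives
$$\mathbb E\langle v,x\rangle^2\le4\rho^2,\qquad\mathbb E\langle v,x\rangle^4\le48\rho^4,\qquad\mathbb P(|\langle v,x\rangle|>B)\le(\delta/K)^2.\tag{2}$$
In particular, every rule has $\|h(\pi)\|\le2K\rho$ and $r_I(\pi)\lesssim1$.

**Lemma 1.** *For every rule $\pi$ there is a joint law $\Gamma_\pi$ of $(\alpha,A,x)$ under which $\alpha\sim P^K$, $A\sim\pi(\alpha)$, $x\sim P$, and $\mathbb P(\|\alpha_A-x\|>B)\le\delta$.*

Next consider a round played with rule $\pi$ that yields reward $g$. Let $c_i=\mathbb E[\alpha_i\mid A=i]$ and $\Sigma_\pi=\mathbb E(\alpha_A-c_A)(\alpha_A-c_A)^\top$. Define
$$\zeta=\Sigma_\pi^{-1}(\alpha_A-c_A)\,g,\qquad\xi_i=\frac{g\,\mathbb I[A=i]}{p_i}-\langle c_i,\zeta\rangle.$$
For a batch of $N\le n$ rounds, let $\mathrm{est}_b(v)$ be the median of means of the values $\langle v,\zeta\rangle$, with $b$ blocks (Appendix B). If the batch uses a single rule, let $\hat\mu_i$ be the median of means of the values $\xi_i$, with $L$ blocks, clipped to $[-\rho,\rho]$. If $p_i<1/n$, set $\hat\mu_i=0$ instead.

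**Lemma 2.** *For a suitable $C_0$, the following hold.*

*(i) If each rule in the batch is determined by the past and $v$ is fixed, then with probability at least $1-e^{-b/8}$,*
$$|\mathrm{est}_b(v)-\langle\theta,v\rangle|\le3\nu\|v\|\sqrt{b/N}.\tag{3}$$

*(ii) If the batch uses a single rule, then for each $i$, with probability at least $1-\delta$,*
$$|\hat\mu_i-\mu_i|\le3\nu\sqrt{L/(Np_i)}.\tag{4}$$

Both lemmas are proved in Appendix A.

## 4 Algorithm and main result

A *passive pair* is $(x,y)$ with $x\sim P$ and $y\sim N(\langle\theta,x\rangle,1)$ given $x$. MIMIC turns most of its rounds into nearly passive pairs. From these it generates candidate rules by simulating the competitors $\mathcal A_1,\dots,\mathcal A_M$.

> **Generator.** Input: pairs $D=((x_j,y_j))_{j\le m}$.
>
> **(G1)** Draw $\tau\in\{1,\frac12,\frac14,\dots\}$, each value with probability $\tau/2$. Replace each pair, independently with probability $\tau$, by a fresh draw from $P\otimes N(0,1)$.
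>
> **(G2)** Draw $k\in[M]$, $t\in[\lfloor(1-\epsilon)m\rfloor]$ and $\mu'\in[-\rho,\rho]^K$ uniformly. Compute $\mathrm{est}_L$ from the last $\lceil\epsilon m\rceil$ pairs, regarded as plays of one fixed arm with zero bias.
>
> **(G3)** Run $\mathcal A_k$ for rounds $j=1,\dots,t-1$. If its sampling rule is $\pi$, draw $(\alpha,A)$ from $\Gamma_\pi$ conditionally on $x=x_j$. Give it the contexts $\alpha$, the arm $A$, and the reward $\mu'_A+y_j+\mathrm{est}_L(\alpha_A-x_j)$. Output its scored rule $\hat\pi_t$.

Below, UCB [ACF02] plays an arm maximizing $\bar g_i+C_1\rho^2\sqrt{\log n/T_i}$. Here $T_i$ counts the earlier plays of arm $i$, and $\bar g_i$ is their mean reward clipped to $[-\rho,\rho]$. An unplayed arm has $\bar g_i=0$ and infinite index.

> **Algorithm 1: MIMIC.**
>
> Start with an empty data set $D$, an empty *pool* of rules, and $S_i=1$, $\bar\mu_i=0$ for all $i$. Play UCB for $\lceil\sqrt n\rceil$ rounds, recording pairs as in a simple phase. Then repeat the following *phase* until round $n$. Let $t$ be the number of rounds completed when the phase begins.
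>
> **1. Choose the play.** If every rule in the pool has $\mathrm{lcb}(\pi)\le0$, the phase is *simple*: use UCB and set $u=\lceil\epsilon t\rceil$. Otherwise it is *complex*: use the rule $\pi$ in the pool that maximizes
> $$\langle\bar\mu+w,p(\pi)\rangle+\mathrm{lcb}(\pi),\qquad w_i=3\nu\sqrt{L/(\epsilon S_i)},$$
> and set $u=\min\{\lceil\epsilon t\rceil,\ \min_i\lceil2S_i/p_i(\pi)\rceil\}$.
>
> **2. Generate.** Draw $\pi^1,\dots,\pi^{\lceil e^n\rceil}$ independently from the generator on the current $D$.
>
> **3. Play** two batches of $N=\lceil\epsilon u\rceil$ rounds, followed by $u$ *training* rounds. The first batch defines $\mathrm{est}$ and, in a complex phase, $\hat\mu$. The second defines $\mathrm{est}'$.
>
> **4. Record** one pair in $D$ for each training round. In a simple phase, record $(\alpha_A,\ g-\bar g_A)$. In a complex phase, draw $x$ from $\Gamma_\pi$ conditionally on $(\alpha,A)$, and record $(x,\ g-\hat\mu_A-\mathrm{est}_L(\alpha_A-x))$.
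>
> **5. Select.** Divide the candidates into *cells* according to $(\lfloor np_i\rfloor)_{i\le K}$. Scan each cell in order, starting with its first member as the incumbent. Candidate $\pi^j$ replaces the incumbent $\pi'$ if $v=h(\pi^j)-h(\pi')$ satisfies
> $$\mathrm{est}_{b_j}(v)>\gamma_j\|v\|,\qquad b_j=L+\lceil24\log j\rceil,\quad\gamma_j=3\nu\sqrt{b_j/N}.$$
> Add each final incumbent $\pi''$ to the pool, with
> $$\mathrm{lcb}(\pi'')=\mathrm{est}'_b(h(\pi''))-3\nu\|h(\pi'')\|\sqrt{b/N},\qquad b=L+\lceil8K\log(n+1)\rceil.$$
>
> **6. Update.** In a complex phase, set $S_i=up_i(\pi)$ and $\bar\mu_i=\hat\mu_i$ for each $i$ with $up_i(\pi)>S_i$.

The number $\mathrm{lcb}(\pi)$ is a lower confidence bound on $\langle\theta,h(\pi)\rangle$, the gain that $\pi$ extracts from the contexts. As in OSOM, the algorithm leaves UCB only after a test indicates that the contexts matter.

**Theorem 3.** *Assume (C) and (D), and let $\mathcal A_1,\dots,\mathcal A_M$ be arbitrary competitors.*

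*(a) Under the simple model,*
$$R_n(\mathrm{MIMIC};I)\le C\rho^4\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}.$$

*(b) Let $I$ and $I^\circ=(\mu^\circ,\theta^\circ)$ be any instances, and put $\kappa=\|\mu-\mu^\circ\|_\infty+\|\theta-\theta^\circ\|$. Then*
$$R_n(\mathrm{MIMIC};I)\le(1+16\epsilon)\sum_{t=1}^n\min_{k\le M}r_t(\mathcal A_k;I^\circ)+\widetilde O\Big(\sqrt{n\log(eM)}+n\kappa\Big).$$

The main case is $I^\circ=I$, where the sum is at most $\min_kR_n(\mathcal A_k;I)$. Taking a nearly minimax algorithm for each of $M$ classes, and rescaling $\epsilon$, gives the following.

**Corollary 4.** *For any classes of instances $\mathcal I_1,\dots,\mathcal I_M$, there is a bandit algorithm that satisfies (a) and, for every $k$, has worst-case regret on $\mathcal I_k$ at most*
$$(1+\epsilon)\inf_{\mathcal A}\sup_{I\in\mathcal I_k}R_n(\mathcal A;I)+\widetilde O\big(\sqrt{n\log(eM)}\big).$$

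The classes may be nested, sparse, low-rank or unrelated to each other. If $\theta$ ranges over a subspace of dimension $d_*\ge1$, the minimax term is $\widetilde O(\sqrt{d_*n})$. To see this, apply (b) to the optimal rules of an $n^{-1/2}$-net of the class.

One can also dispense with a prescribed list. For a group $G$ of orthogonal matrices, let
$$R_n^G(\mu,\theta)=\inf_{\mathcal A}\sup_{U\in G}R_n\big(\mathcal A;(\mu,U\theta)\big).$$
This is the regret of an oracle that knows $\mu$ and knows $\theta$ up to $G$.

**Corollary 5.** *If $G$ is the orthogonal group, there is a bandit algorithm whose regret on every instance $I$ is at most $(1+\epsilon)R_n^G(I)+\widetilde O(\sqrt n)$. If $G$ is the group of coordinate permutations, the same holds with remainder $\widetilde O(n^{2/3}\log(ed))$. Both algorithms satisfy (a).*

When $P$ is permutation invariant, any algorithm that treats the features symmetrically has regret at least that of the permutation oracle. This includes LinUCB, Lasso bandits, and Thompson sampling with any exchangeable prior, even with parameters tuned to the instance.

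## 5 Analysis

We first bound the number $J$ of phases. A completed phase with $u=\lceil\epsilon t\rceil$ multiplies $t$ by at least $1+\epsilon$. Any other completed phase at least doubles some $S_i\in[1,n]$. Hence $J\lesssim1$ always.

Let $\mathcal E$ be the intersection of the following events.

- $\mathcal E_1$: while UCB is in use, $|\bar g_i-\mu_i|\le C_1\rho^2\sqrt{\log n/T_i}$ for all $i$.
- $\mathcal E_2$: in every phase, (3) holds for $\mathrm{est}_{b_j}(h(\pi^j)-h(\pi^{j'}))$, for all $j'<j$.
- $\mathcal E_3$: in every phase, (3) holds for $\mathrm{est}'_b(h(\pi''))$, for every final incumbent $\pi''$.
- $\mathcal E_4$: in every complex phase, (4) holds for all $i$, and arm $i$ is played in at most $2up_i+L$ training rounds. In each training round of such a phase, $\|\alpha_A-x\|\le B$ and (3) holds for $\mathrm{est}_L(\alpha_A-x)$.

The pool only grows, so UCB is used on an initial segment of the rounds. There, the rewards of arm $i$ are i.i.d. with mean $\mu_i$ and sub-exponential norm $O(\rho^2)$. Use Bernstein's inequality when $T_i\ge\log n$, and the clipping otherwise. This gives $\mathbb P(\mathcal E_1^c)\le Kn\delta$ for a suitable $C_1$.

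The candidates are drawn before the first batch, and $\sum_j(j-1)e^{-b_j/8}\le\delta$. The final incumbents do not depend on the second batch, and there are at most $(n+1)^K$ of them. So $\mathcal E_2$ and $\mathcal E_3$ each fail with probability at most $n\delta$.

Conditionally on the start of a complex phase, the vectors $\alpha_A-x$ are independent of the first batch. Lemmas 1 and 2 and the binomial bound (7) in Appendix B give $\mathbb P(\mathcal E_4^c)\le(2K+2)n\delta$. Altogether,
$$\mathbb P(\mathcal E^c)\le5/n^2.$$

On $\mathcal E_1$, UCB replays an arm only if $\Delta_i\le2C_1\rho^2\sqrt{\log n/T_i}$, where $\Delta_i$ is the gap in bias. Under either model, the UCB rounds therefore satisfy
$$T_i\le1+\frac{4C_1^2\rho^4\log n}{\Delta_i^2},\qquad\sum_{\text{UCB rounds}}\Delta_{A_t}\lesssim\sqrt n.\tag{5}$$

### 5.1 Regret under the simple model

**Proof of Part (a) of Theorem 3.** On $\mathcal E$, every rule in the pool has $\mathrm{lcb}(\pi)\le\langle\theta,h(\pi)\rangle=0$. So every phase is simple and (5) applies to the whole run. The event $\mathcal E^c$ contributes at most $5\max_i\Delta_i/n$. The claim follows because $\Delta_i\le4\rho^2/\Delta_i$. ∎

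### 5.2 Regret under the complex model

Fix $I$ and $I^\circ$. We drop the subscript $I$ from $V$ and $r$, and write
$$s=\|\theta\|,\qquad H=\log(eM)+n\kappa^2,\qquad\bar r_t=\min_{k\le M}\min_{t'\le t}r_{t'}(\mathcal A_k;I^\circ).$$
We may assume that $n/H$ exceeds any required factor of size $\widetilde O(1)$. Otherwise the regret, which is always $\widetilde O(n)$, is already $\widetilde O(\sqrt{nH})$.

For $2\le m\le n$, call a rule *$m$-good* if
$$r_{I^\circ}(\pi)\le(1+\epsilon)\,\bar r_{\lfloor(1-\epsilon)m\rfloor}.$$
Lemmas 6 and 7 show that the generator finds good rules from passive data. Lemma 8 transfers this to the data that MIMIC records. Lemmas 9 and 10 show that selection loses little.

For a data set $D$ of size $m$, let $f(D)$ be the probability that (G2) and (G3), applied directly to $D$, output an $m$-good rule. Set $f(D)=0$ instead if some $|\langle\theta,x_j\rangle|$ exceeds $sB$.

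**Lemma 6.** *If $D$ consists of $m$ independent passive pairs, then $\log(1/\mathbb Ef(D))\lesssim H$.*

**Proof.** Let $(k,t)$ attain $\bar r_{\lfloor(1-\epsilon)m\rfloor}$. With probability at least $(Mn)^{-1}(2\rho n)^{-K}$, step (G2) draws this pair and a vector $\mu'$ with $\|\mu'-\mu^\circ\|_\infty\le1/n$. Fix such a draw.

Let $\mathbb Q$ be the law of the resulting experiment, revealed in the following order. First come the last $\lceil\epsilon m\rceil$ pairs. Then, for each simulated round $j$, come $x_j$, then $(\alpha,A)$, then $y_j$. The unused pairs come last. In round $j$, put $v_j=\alpha_A-x_j$ and
$$e_j=(\mu^\circ_A-\mu'_A)+\langle\theta^\circ-\theta,\alpha_A\rangle+\langle\theta,v_j\rangle-\mathrm{est}_L(v_j).$$
Let $\mathbb P'$ be the same experiment, except that $y_j=\langle\theta,x_j\rangle+e_j+\eta_j$ in the simulated rounds, with fresh $\eta_j\sim N(0,1)$.

Under $\mathbb P'$, the reward given to $\mathcal A_k$ is exactly $\mu^\circ_A+\langle\theta^\circ,\alpha_A\rangle+\eta_j$. The simulated run is therefore a standalone run on $I^\circ$. Moreover, the run and the vectors $v_j$ are independent of the pairs that define $\mathrm{est}_L$. By Markov's inequality, the output is $m$-good with probability at least $\epsilon/2$.

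By (2) and Lemmas 1 and 2, the following all hold outside an event of $\mathbb P'$-probability at most $4n\delta\le\epsilon/4$:

- $|\langle\theta,x_j\rangle|\le sB$ for all $j\le m$;
- $\|v_j\|\le B$ and $|\langle\theta^\circ-\theta,\alpha_A\rangle|\le\kappa B$ in every simulated round;
- (3) holds for every $\mathrm{est}_L(v_j)$.

In that case $|e_j|\le1/n+\kappa B+3\nu B\sqrt{L/(\epsilon m)}$, so $\sum_je_j^2\le\Lambda$ for a deterministic $\Lambda\lesssim1+n\kappa^2$. By Lemma 13, with $\mathbb Q$-probability at least $(\epsilon/4)^2e^{-\Lambda}$, the output is $m$-good and all $|\langle\theta,x_j\rangle|\le sB$. Multiplying by the probability of the draw in (G2) proves the lemma. ∎

Lemma 6 leaves open that $f$ vanishes on most data sets. Step (G1) repairs this. Let $q(D)$ be the probability that the full generator outputs an $m$-good rule.

**Lemma 7.** *Fix $1\le\Lambda\lesssim1$. If $D$ consists of $m$ independent passive pairs, then with probability at least $1-e^{-\Lambda}$,*
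$$\log(1/q(D))\lesssim H+s\sqrt{Hm}.$$

**Proof.** Let $\tau$ be the largest power of two with $\tau\le1$ and $\tau s\le\sqrt{H/m}$. Then
$$H/\tau\le2H+2s\sqrt{Hm},\qquad s^2\tau m\le s\sqrt{Hm}.\tag{6}$$
Let $\mathsf Tf(D)$ be the expectation of $f$ after each pair of $D$ is replaced, independently with probability $\tau$, by a fresh *passive* pair. Since $0\le f\le1$, Lemma 14 gives $\mathbb E(\mathsf Tf)^{-\tau/2}\le1/\mathbb Ef$. By Markov's inequality and Lemma 6, with probability at least $1-e^{-\Lambda}$,
$$\mathsf Tf(D)\ge e^{-X},\qquad X=\frac2\tau\Big(\Lambda+\log\frac1{\mathbb Ef}\Big)\lesssim\frac H\tau.$$

Fix such a $D$. By (7), more than $2\tau m+X+1$ pairs are replaced with probability at most $e^{-X-1}$. So under passive replacements, with probability at least $e^{-X}/2$, the output is $m$-good and
$$\sum_{j\text{ replaced}}\langle\theta,x_j\rangle^2\le s^2B^2(2\tau m+X+1).$$
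The replacements in (G1) differ from passive ones only in that their labels have mean zero. Lemma 13, and the probability $\tau/2$ of drawing $\tau$, give
$$q(D)\ge\frac\tau8\exp\big(-2X-s^2B^2(2\tau m+X+1)\big).$$
Now use (6) and $s\le\rho$. ∎

**Lemma 8.** *With probability at least $1-7/n^2$, the event $\mathcal E$ holds and every phase has the following property. If $|D|=m$ when the phase begins, then some candidate $\pi^j$ with $\log j\lesssim H+s\sqrt{Hm}$ is $m$-good.*

**Proof.** Each recorded pair satisfies $y=\langle\theta,x\rangle+e+\eta$, where $\eta$ is the reward noise and
$$e=\begin{cases}\mu_A-\bar g_A&\text{under UCB},\\\mu_A-\hat\mu_A+\langle\theta,\alpha_A-x\rangle-\mathrm{est}_L(\alpha_A-x)&\text{in a complex phase}.\end{cases}$$
We may draw $x$ before the reward, so that $e$ is determined before $\eta$.

On $\mathcal E$, the UCB rounds contribute $O(K\rho^4\log^2n)$ to $\sum e^2$. Each complex phase contributes at most
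$$2\sum_i(2up_i+L)\min\Big\{4\rho^2,\frac{9\nu^2L}{Np_i}\Big\}+18\nu^2B^2L\,\frac uN\lesssim1,$$
because $u/N\le1/\epsilon$. Since $J\lesssim1$, there is a deterministic $\Lambda_0\lesssim1$ such that $\sum e^2\le\Lambda_0$ on $\mathcal E$.

Let $\mathbb Q$ be the law of the run when $e$ is subtracted from the reward in every training round. Whether a round is a training round is determined by the past. Under $\mathbb Q$, its recorded pair is passive conditionally on the past. So under $\mathbb Q$, the recorded pairs form an initial segment of an i.i.d. passive sequence.

Apply Lemma 7 with $\Lambda=\Lambda_0+5\log n$. Let $F$ be the event that its conclusion fails for some initial segment of the recorded pairs. Then $\mathbb Q(F)\le ne^{-\Lambda}$, and Lemma 13 gives $\mathbb P(F\cap\mathcal E)\le n^{-2}$.

Given $D$, the first $\lceil L/q(D)\rceil$ draws from the generator include an $m$-good rule with probability at least $1-\delta$. When the conclusion of Lemma 7 holds, this number of draws is at most $e^n$, by our assumption on $n/H$. A union bound over the phases completes the proof. ∎

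The index $j$ can be as large as $\exp(\widetilde O(\sqrt n))$. A uniform error bound over that many candidates would cost about $n^{3/4}$ in regret. The next lemma, proved in Appendix A, shows that rules with small regret are close to each other, and hence easier to compare. Let $\pi^*$ be the optimal rule on $I$.

**Lemma 9.** *If $s>0$, then every rule satisfies*
$$\|h(\pi)-h(\pi^*)\|\le4BK\sqrt{\rho\,r(\pi)/s}+4\rho\delta.$$

**Lemma 10.** *On the event of Lemma 8, for every round $t\ge3\sqrt n$, the pool at the start of the current phase contains a rule $\pi^\dagger$ with*
$$\langle\mu,p(\pi^\dagger)\rangle+\mathrm{lcb}(\pi^\dagger)\ge V^*-\psi_t,\qquad\psi_t=(1+4\epsilon)\,\bar r_{\lceil(1-10\epsilon)t\rceil}+\widetilde O\big(\sqrt{H/t}\big).$$

**Proof.** **Step (i)** *(A recent long phase).* We may assume $\epsilon\sqrt n\ge2J+4$. A phase that begins after $t'$ rounds then has length $u+2N\le\min\{3u,2\epsilon t'\}$.

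Hence the current phase began after at least $(1-2\epsilon)t$ rounds, and some phase began between times $(1-5\epsilon)t$ and $(1-3\epsilon)t$. The completed phases between these two times cover at least $\epsilon t$ rounds. One of them therefore has $N\ge\epsilon^2t/(3J)$. Fix that phase, and note that $t\lesssim N$.

At most $2\epsilon t+2J$ earlier rounds belong to batches. So the phase began with $(1-8\epsilon)t\le m\le t$, and thus $\lfloor(1-\epsilon)m\rfloor\ge\lceil(1-10\epsilon)t\rceil$. Let $\pi^j$ be its candidate from Lemma 8. Every rule has $|r(\pi)-r_{I^\circ}(\pi)|\le4K\rho\kappa$, and $\kappa\le\sqrt{H/t}$. Therefore
$$r(\pi^j)\le(1+\epsilon)\,\bar r_{\lceil(1-10\epsilon)t\rceil}+\widetilde O\big(\sqrt{H/t}\big).$$

**Step (ii)** *(The scan).* Let $\pi^\dagger$ be the final incumbent in the cell of $\pi^j$. Within a cell, $\langle\mu,p\rangle$ varies by at most $K\rho/n$. If $s\le\sqrt{H/t}$, any two rules in the cell differ in value by $\widetilde O(\sqrt{H/t})$.

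Suppose instead that $s>\sqrt{H/t}$. Then
$$\gamma_j^2\lesssim\frac{H+s\sqrt{Ht}}t\le2s\sqrt{H/t}.$$
Let $\pi'$ be the incumbent just after $\pi^j$ is examined. Either $\pi'=\pi^j$, or $\pi^j$ failed the test. In both cases $\mathcal E_2$ gives
$$r(\pi')\le r(\pi^j)+K\rho/n+2\gamma_j\|h(\pi^j)-h(\pi')\|.$$
Apply Lemma 9 to both rules, and use
$$8\gamma_jBK\sqrt{\rho r/s}\le\epsilon r+\frac{16\gamma_j^2B^2K^2\rho}{\epsilon s}.$$
This yields $(1-\epsilon)r(\pi')\le(1+\epsilon)r(\pi^j)+\widetilde O(\sqrt{H/t})$. On $\mathcal E_2$, every later replacement increases $\langle\theta,h\rangle$, so $r(\pi^\dagger)\le r(\pi')+K\rho/n$.

Since $(1+\epsilon)^2/(1-\epsilon)\le1+4\epsilon$, for every $s$ we obtain
$$r(\pi^\dagger)\le(1+4\epsilon)\,\bar r_{\lceil(1-10\epsilon)t\rceil}+\widetilde O\big(\sqrt{H/t}\big).$$

**Step (iii)** *(The confidence bound).* On $\mathcal E_3$ we have $\mathrm{lcb}(\pi^\dagger)\ge\langle\theta,h(\pi^\dagger)\rangle-\widetilde O(t^{-1/2})$. Combining this with Step (ii) proves the lemma. ∎

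**Proof of Part (b) of Theorem 3.** Let $\pi_t$ be the rule that MIMIC uses in round $t$, so that its regret is $\mathbb E\sum_tr(\pi_t)$. The rounds $t<3\sqrt n$ and the failure event of Lemma 8 together contribute $\widetilde O(\sqrt n)$. Consider a later round, on the event of Lemma 8.

**Case 1: the phase is simple.** Then $\mathrm{lcb}(\pi^\dagger)\le0$, so Lemma 10 gives $\max_i\mu_i\ge V^*-\psi_t$. UCB ignores the current contexts, so $V(\pi_t)=\mu_{A_t}$. Hence $r(\pi_t)\le\psi_t+\Delta_{A_t}$. By (5), the gaps sum to $\widetilde O(\sqrt n)$.

**Case 2: the phase is complex.** By (4), $|\bar\mu_i-\mu_i|\le w_i$ for all $i$. By $\mathcal E_3$ and the choice in Step 1,
$$\begin{aligned}V(\pi_t)&\ge\langle\bar\mu+w,p(\pi_t)\rangle+\mathrm{lcb}(\pi_t)-2\langle w,p(\pi_t)\rangle\\&\ge\langle\mu,p(\pi^\dagger)\rangle+\mathrm{lcb}(\pi^\dagger)-2\langle w,p(\pi_t)\rangle.\end{aligned}$$
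Hence $r(\pi_t)\le\psi_t+2\langle w,p(\pi_t)\rangle$. The phase has at most $3u$ rounds. Also $up_i\le3S_i$, so $up_iw_i\le3\nu\sqrt{3Lu/\epsilon}$. Over all $J$ phases, the terms $2\langle w,p(\pi_t)\rangle$ therefore sum to $\widetilde O(\sqrt n)$.

It remains to sum $\psi_t$. Since $\bar r_t$ is nonincreasing,
$$\sum_{t=1}^n\bar r_{\lceil(1-10\epsilon)t\rceil}\le\int_0^n\bar r_{\lceil(1-10\epsilon)z\rceil}\,dz\le\frac1{1-10\epsilon}\sum_{t=1}^n\bar r_t.$$
Finally, $\bar r_t\le\min_kr_t(\mathcal A_k;I^\circ)$, $(1+4\epsilon)/(1-10\epsilon)\le1+16\epsilon$, and $\sum_t\sqrt{H/t}\le2\sqrt{n\log(eM)}+2n\kappa$. ∎

## 6 Lower bounds

**Theorem 11.** *(a) Let $K=2$, $P=N(0,I_d)$ and $d\le n$. There are $M=2^d$ instances and $M$ bandit algorithms such that on each instance one of these algorithms has zero regret. Yet every bandit algorithm has regret at least $\sqrt{n\log_2M}/22$ on one of the instances.*

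*(b) Let $n$ be sufficiently large, $K=\lceil3\log_2n\rceil$ and $\lambda\in[n^{-1/10},1/8]$. There is a centered 1-sub-Gaussian law $P$, whose covariance has smallest eigenvalue at least $1/12$ and which satisfies (D) with $\rho=O(1/\lambda)$, with the following property. There are instances $I_0,I_1,\dots,I_d$ such that:*

- *one bandit algorithm has zero regret on $I_0$;*
- *another has regret at most $Cn^{3/5}$ on each of $I_1,\dots,I_d$;*
- *every bandit algorithm has regret at least $cn^{3/5}$ on $I_0$, or at least $c\lambda^{-2}n^{3/5}$ on some $I_j$ with $j\ge1$.*

Part (a) shows that the remainder in Theorem 3 has the right dependence on $n$ and $M$, up to logarithmic factors in $n$. Part (b), with a small constant $\lambda$, shows that sub-Gaussian tails cannot replace (C). With $\lambda=n^{-1/10}$, it shows that a bounded sub-Gaussian condition number, the diversity condition of [CMB20], permits a polynomial loss. The proof is in Appendix A.

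## 7 Discussion

With concentrated contexts, the choice among linear models and algorithms can be left to the data at a statistical cost of a factor $1+\epsilon$ and a term of order $\sqrt{n\log M}$. Several questions remain.

- MIMIC simulates exponentially many runs and uses exact couplings. We do not know whether a polynomial-time algorithm can have the same leading constant against arbitrary competitors.
- We have not optimized the powers of $K$ and $1/\epsilon$. In particular, we do not recover the $\sqrt K$ dependence of [CMB20]. Is leading constant exactly one possible with a remainder of order $\sqrt{n(K+\log M)}$?
- We assume that $P$ is known, that the noise is Gaussian, and that $\theta$ is shared across arms. It would be useful to know which of these assumptions can be relaxed.

## Appendix A. Omitted proof details

**Proof of Lemma 1.** The law $Q$ of $\alpha_A$ satisfies $Q\le KP$. For a closed set $F$, let $F^B$ be its closed $B$-neighborhood. Strassen's theorem [Str65] states that if $Q(F)\le P(F^B)+\delta$ for all closed $F$, then $Q$ and $P$ have a coupling under which the distance exceeds $B$ with probability at most $\delta$.

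To verify this condition, we may assume $Q(F)>\delta$, so that $P(F)>\delta/K$. Apply (C) to $f=\operatorname{dist}(\cdot,F)$. Since $f=0$ on $F$, we get $\mathbb Ef\le\rho\log(2K/\delta)=B/2$. Hence $P(f>B)\le2e^{-B/(2\rho)}\le\delta$, as required.

Now draw $x$ from this coupling conditionally on $\alpha_A$. The admissible couplings form a nonempty compact set with closed graph in $Q$, so the choice can be made measurably. ∎

**Proof of Lemma 2.** For unit $v$, the variable $\langle v,\alpha_A-c_A\rangle$ has density at most $K\rho$, by (D). Its variance is therefore at least $(12K^2\rho^2)^{-1}$, so $\|\Sigma_\pi^{-1}\|_{\mathrm{op}}\le12K^2\rho^2$.

Since $\mathbb E[\alpha_A-c_A\mid A]=0$, we have $\mathbb E(\alpha_A-c_A)g=\Sigma_\pi\theta$. Thus $\mathbb E\zeta=\theta$. By (2), the $L^4$ norms of $\langle v,\alpha_A-c_A\rangle$ and $g$ are $O(K^{1/4}\rho)$ and $O(K^{1/4}\rho^2)$. Cauchy–Schwarz gives $\mathbb E\langle v,\zeta\rangle^2=O(K^5\rho^{10})$, and Lemma 12 proves (i).

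For (ii), the bound is trivial if $p_i<1/n$. Otherwise $\mathbb E\xi_i=\mu_i$. By (2) and Cauchy–Schwarz, $\|c_i\|^2\le4\rho^2/p_i$. Splitting according to whether $|\langle\theta,\alpha_i\rangle|\le\rho B$ gives
$$\mathbb E\,g^2\,\mathbb I[A=i]=O(\rho^2B^2p_i+\rho^4\delta)=O(B^4p_i).$$
Hence $\mathbb E\xi_i^2\le\nu^2/p_i$, and Lemma 12 applies again. Clipping cannot increase the error. ∎

**Proof of Lemma 9.** Let $A$ and $A^*$ be the arms chosen by $\pi$ and $\pi^*$, and put $q=\mathbb P(A\ne A^*)$. By (D) and independence across arms, the difference between the mean rewards of two arms has density at most $\rho/s$. So some such difference lies in $[-z,z]$ with probability at most $K^2\rho z/s$. Taking $z=qs/(2K^2\rho)$ gives
$$r(\pi)\ge\frac{zq}2=\frac{q^2s}{4K^2\rho}.$$
For unit $v$, (2) gives
$$\langle v,h(\pi)-h(\pi^*)\rangle\le2\,\mathbb E\Big[\max_i|\langle v,\alpha_i\rangle|\,\mathbb I[A\ne A^*]\Big]\le2Bq+4\rho\delta.$$
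Combining the two bounds proves the lemma. ∎

**Proof of Corollary 5.** Let $\kappa\in[1/n,1]$. Suppose that $\mathcal N$ orbits of $G$ in the ball of radius $\rho$ come within distance $\kappa$ of every $\theta$. Combine them with a grid of mesh $1/n$ for $\mu$. For each combination, take a competitor that attains $R_n^G$ to within one, and run MIMIC on these competitors.

Every $I$ is within distance $2\kappa$ of an instance $I^\circ$ belonging to one of the combinations. By Theorem 3(b), the regret on $I$ is at most
$$(1+16\epsilon)R_n^G(I^\circ)+\widetilde O\big(\sqrt{n\log(e\mathcal N)}+n\kappa\big).$$

Next apply Theorem 3(b) with a single competitor that attains $R_n^G(I)$ to within one. For each $U\in G$, take $(\mu^\circ,U\theta^\circ)$ as the true instance and $(\mu,U\theta)$ as the reference. This shows that
$$R_n^G(I^\circ)\le(1+16\epsilon)R_n^G(I)+\widetilde O(\sqrt n+n\kappa).$$
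After rescaling $\epsilon$, it only remains to bound $\mathcal N$.

For the orthogonal group, an orbit is determined by its norm. Take $\kappa=1/n$ and $\mathcal N\le\rho n+1$.

For permutations, set to zero all coordinates smaller than $\kappa/(2\sqrt d)$ in absolute value. Round the others towards zero to signed powers of $1+\kappa/(2\rho)$. The error is at most $\kappa$, and $O((\rho/\kappa)\log(2\rho d/\kappa))$ values can occur. An orbit is determined by its histogram, so $\log\mathcal N=O((\rho/\kappa)\log^2(2\rho d/\kappa))$. Take $\kappa=n^{-1/3}$. ∎

**Proof of Part (a) of Theorem 11.** Let $\mu=0$, and let $\theta$ be uniform on $\{\pm a\}^d$ with $a=1/(6\sqrt n)$. For each $\theta$, include the algorithm that always plays its optimal rule. Let $\beta>0.56$ be the expected maximum of two independent standard normals. Then $V^*=\beta a\sqrt d$, and every rule has $\|h(\pi)\|\le\beta$.

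Flipping one coordinate of $\theta$ changes the law of the history by at most $4a^2n=1/9$ in relative entropy. By Pinsker's inequality, the change in total variation is at most $1/4$. So in every round the posterior mean $\bar\theta$ satisfies $\mathbb E\bar\theta_j^2\le a\,\mathbb E|\bar\theta_j|\le a^2/4$.

The expected reward per round is then at most $\beta\,\mathbb E\|\bar\theta\|\le V^*/2$. Hence the average regret over the instances is at least $\beta\sqrt{dn}/12$. ∎

**Proof of Part (b) of Theorem 11.** Put $a=n^{-1/5}$ and $d=\lceil e^{1/a^2}\rceil$. A context is $(x_0,\omega z)\in\mathbb R^{1+d}$, where $(x_0,z)$ is uniform on $[-1,1]^{1+d}$. If $x_0\le-1/2$, the context is *bright* and $\omega=1$. Otherwise it is *dim* and $\omega=\lambda$.

The moment conditions are immediate. For (D), condition on $z$ if the unit vector has first coordinate at least $1/\sqrt2$ in absolute value. Otherwise condition on $x_0$, and use that a log-concave density on $\mathbb R$ with unit variance is at most one [LV07].

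All biases are zero. Instance $I_0$ has $\theta=(a,0)$, and $I_j$ has $\theta=(a,8a\mathbf e_j)$.

**Step (i)** *(The two algorithms).* Playing the arm with the largest $x_0$ is optimal on $I_0$. The second algorithm plays arm 1 for $Ca^{-4}$ rounds. It then picks the $j$ that maximizes the empirical mean of $g\,\omega z_j$, and plays optimally for $I_j$. The expectation of $g\,\omega z_j$ is at least $2a/3$ for the true $j$, and zero for the others. A sub-Gaussian tail bound and a union bound show that it errs with probability at most $1/n$. Each round costs $O(a)$, so its regret is $O(a^{-3})=O(n^{3/5})$.

**Step (ii)** *(Indistinguishability).* Fix any bandit algorithm. Let $T=c_0a^{-4}$ for a small absolute constant $c_0$, and let $n_1=\lfloor T/(2\lambda^2)\rfloor\le n$. Let $E$ be the event that more than $T/2$ bright contexts are played in the first $n_1$ rounds. Stop after round $n_1$, or as soon as $E$ occurs, before that reward is seen. The plays with observed rewards then satisfy $\sum_t\omega_t^2\le T$.

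Let $Z_j$ be the likelihood ratio process of $I_j$ against $I_0$, and let $\bar Z=d^{-1}\sum_jZ_j$. Under $I_0$, the process $Z_j^4\exp(-384a^2\sum_t\omega_t^2)$ is a supermartingale. So the probability that some $Z_j$ ever exceeds $\sqrt d$ is at most $e^{384a^2T}/d=o(1)$.

Freeze $\bar Z$ when that happens, or when $\bar Z$ leaves $[0.9,1.1]$. Until then, the weights $v_j=Z_j/(d\bar Z)$ sum to one and are at most $2/\sqrt d$. Given the past and the played context, the next multiplicative increment of $\bar Z$ has mean one and variance
$$\sum_{j,j'}v_jv_{j'}e^{64a^2\omega^2z_jz_{j'}}-1\le\Big(\sum_jv_jz_j\Big)^2+4096a^4\omega^2.$$
Summing over the $K$ fresh contexts bounds the expectation of the first term on the right by $2K/\sqrt d$. So the frozen martingale has variance at most $1.21(2nK/\sqrt d+4096c_0)$. For small $c_0$ and large $n$, Chebyshev's inequality shows that the final value of the unfrozen $\bar Z$ is at least $0.9$ with probability at least $0.9$. Therefore
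$$\frac1d\sum_{j=1}^d\mathbb P_j(E^c)\ge0.9\big(\mathbb P_0(E^c)-0.1\big).$$

**Step (iii)** *(Regret).* Suppose first that $\mathbb P_0(E)>1/4$. Except with probability $n2^{-K}$, every round offers a context with $x_0\ge0$. Each bright play then costs at least $a/2$ on $I_0$. So the regret on $I_0$ is $\Omega(aT)=\Omega(n^{3/5})$.

Otherwise $\mathbb P_j(E^c)\ge1/2$ for some $j\ge1$. With probability $1-o(1)$, arm 1 is bright with $z_j\ge1/2$ in at least $n_1/20$ of the first $n_1$ rounds. On $I_j$, its mean reward is then at least $3a$, while every dim context has mean reward at most $2a$. So the regret on $I_j$ is at least
$$\frac a3\Big(\frac{n_1}{20}-\frac T2\Big)=\Omega(\lambda^{-2}n^{3/5}).\qquad∎$$

## Appendix B. Concentration inequalities and technical results

A binomial variable $Y$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$, and hence
$$\mathbb P(Y\ge2\,\mathbb EY+z)\le e^{-z}.\tag{7}$$

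The *median of means* of $Y_1,\dots,Y_N$ with $b$ blocks is a median of the averages of $b$ consecutive blocks of length $\lfloor N/b\rfloor$. If $b>N$, it is defined to be zero.

**Lemma 12.** *Suppose that each $Y_t$, given the past, has mean $y$ and second moment at most $\sigma^2$. Then the median of means is within $3\sigma\sqrt{b/N}$ of $y$ with probability at least $1-e^{-b/8}$.*

**Proof.** If $b>N$, use $|y|\le\sigma$. Otherwise $\lfloor N/b\rfloor\ge N/(2b)$. By Chebyshev's inequality, each block average misses the stated interval with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of them miss with probability at most $e^{-b/8}$. ∎

**Lemma 13.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequential experiment that differ only as follows. Certain observations $y_t$, given everything before them, are $N(m_t+e_t,1)$ under $\mathbb P$ and $N(m_t,1)$ under $\mathbb Q$. Then for every event $F$ and every $\Lambda\ge0$,*
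$$\mathbb P\Big(F\cap\Big\{\sum_te_t^2\le\Lambda\Big\}\Big)^2\le e^\Lambda\,\mathbb Q(F).$$

**Proof.** The likelihood ratio is $Z=\exp\sum_t\big(e_t(y_t-m_t)-e_t^2/2\big)$. Under $\mathbb Q$, the variable $Z^2\exp(-\sum_te_t^2)$ has mean one. Apply Cauchy–Schwarz. ∎

The last lemma is a case of the reverse hypercontractive inequality of [MOS13]. We include a proof for completeness.

**Lemma 14.** *On a product probability space with finitely many coordinates, let $\mathsf T$ average a function over independent resampling of each coordinate with probability $\tau\in(0,1]$. Put $\beta=\tau/2$. For bounded $f\ge0$ with $\mathbb Ef>0$,*
$$\mathbb E(\mathsf Tf)^{-\beta}\cdot\mathbb Ef^\beta\le1.$$

**Proof.** By monotone convergence, we may assume that $f$ is bounded away from zero.

For one coordinate, normalize so that $\mathbb Ef=1$. Let $W=(1-\tau)z+\tau$ and
$$\phi(z)=W^{-\beta}+z^\beta-2-\beta\tau(z-1).$$
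Then $\phi(1)=0$ and
$$\phi'(z)/\beta=z^{\beta-1}-\big[(1-\tau)W^{-1-\beta}+\tau\big].$$
Put $\chi=(1+\beta)(1-\tau)$, so that $0\le\chi\le1-\beta$.

- If $z\ge1$, the AM–GM inequality shows that the bracket is at least $W^{-\chi}\ge z^{-\chi}\ge z^{\beta-1}$.
- If $z\le1$, then $z^{1-\tau}\le W\le1$, so the bracket is at most $W^{-1-\beta}\le z^{-\chi}\le z^{\beta-1}$.

Hence $\phi\le0$. Substituting $z=f$ and taking expectations gives $\mathbb E(\mathsf Tf)^{-\beta}+\mathbb Ef^\beta\le2$. The claim for one coordinate follows by AM–GM.

For several coordinates, write the claim as $\|\mathsf Tf\|_{-\beta}\ge\|f\|_\beta$, where $\|f\|_p=(\mathbb Ef^p)^{1/p}$. Split $\mathsf T=\mathsf T_1\mathsf T_2$, with $\mathsf T_1$ acting on the first coordinate. Taking norms in that coordinate only,
$$\|\mathsf T_1\mathsf T_2f\|_{-\beta}\ge\|\mathsf T_2f\|_\beta\ge\mathsf T_2\|f\|_\beta.$$
The second inequality holds because $\|\cdot\|_\beta$ is concave on positive functions. Now take $\|\cdot\|_{-\beta}$ in the remaining coordinates and use induction. ∎
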